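# Optimal Regularizers for Stochastic Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The UFO-MKL algorithm of Orabona and Jie rests on a regularizer chosen to make stochastic optimization fast. With $F$ kernels and a 1-Lipschitz loss, its iterates have average error at most $C(1+\log T)/(\lambda T)$, where $C=e\log F$. We determine how far $C$ can be lowered by any algorithm that samples the data, using any convex regularizer between $1/D$ and $1$ times the standard MKL penalty.

1) As $F\to\infty$, the best worst-case constant is $(1+o(1))\frac{D}{D-1}\log F$. An explicit regularizer attains it and preserves exact zeros. The UFO-MKL regularizer has $D=e$, and no algorithm improves its constant to leading order.

2) Suppose that the regularizer may depend on a finitely supported input distribution, and that the loss depends on a scalar prediction. Then, for every set of kernels, the best constant is within a universal factor of a Gaussian complexity $\Gamma$. We do not claim that this construction is efficient.

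3) For Gaussian kernels with geometrically spaced bandwidths, $\Gamma\le100$, yet every regularizer fixed in advance has constant $\Omega(\log F)$ on some input distribution.

The upper bounds hold for every $T$ and every value of the sparsity parameter. The lower bounds are asymptotic in $T$, and use the hinge loss with sparsity parameter zero.

## 1. Introduction

Multi Kernel Learning (MKL) selects among $F$ kernels by penalizing the squared $(2,1)$ group norm. This penalty is not strongly convex, which makes stochastic optimization slow. Orabona & Jie (2011) therefore treat the regularizer as a part of the algorithm to be designed. They use a squared $(2,p)$ norm that is within a factor $e$ of the original penalty, and add a $(2,1)$ term to produce exact zeros. The resulting convergence bound is proportional to $e\log F$.

The exponent in this design comes from the $p$-norm algorithms (Gentile, 2003; Kakade et al., 2012). To our knowledge, it gives the best previous constant for a strongly convex substitute for the squared $\ell_1$ norm. The same factor $e$ appears in Nemirovski's inequality, where it can be removed for independent symmetric summands (Dümbgen et al., 2010). Entropic regularization also avoids it, but works on a ball of known radius.

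In adversarial online learning, optimal regularizers are understood up to constant or logarithmic factors (Srebro et al., 2011; Gatmiry et al., 2024), in a theory that goes back to Pisier (1975). Its lower bounds do not apply to sampled data, which can be much easier (Rakhlin et al., 2011). For instance, generalization bounds for MKL grow with $\log F$ in general (Cortes et al., 2010), but not for Gaussian kernels that differ only in bandwidth (Ying & Campbell, 2010). Those bounds are of order $T^{-1/2}$, and they do not determine the constant in a $1/T$ rate for a regularized objective.

Here we optimize over the regularizer and the algorithm together. For Lipschitz losses and sampled data, we obtain 1) the exact leading worst-case constant as $F\to\infty$; 2) the best constant, up to a universal factor, for every set of kernels, when predictions are scalar and the finitely supported input distribution is known; and 3) a gap of order $\log F$ between regularizers that may depend on that distribution and regularizers that may not. All the lower bounds follow from one lemma, which turns an asymptotic rate for the hinge loss into a bound on a Laplacian of the conjugate regularizer.

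Section 2 collects the tools and Section 3 defines the design problem. Section 4 constructs the regularizers, and Section 5 proves the lower bounds.

## 2. Preliminaries

There are $F\ge3$ feature maps $\phi^j$ into Hilbert spaces, with $\|\phi^j(x)\|_2\le1$ and kernels $K^j$. We write $\phi=[\phi^1,\dots,\phi^F]$ and $w=[w^1,\dots,w^F]$. The $(2,1)$ norm and its dual are
$$\|w\|=\sum_j\|w^j\|_2,\qquad \|u\|_*=\max_j\|u^j\|_2 .$$
The Fenchel conjugate of $h$ is $h^*$, and logarithms are natural unless indicated.

A *loss* $\ell(w;x,y)$ is convex in $w$ and has subgradients of dual norm at most $1$. A *scalar loss* has the form $\ell(w\cdot\phi(x),y)$, with $\ell(\cdot,y)$ convex and 1-Lipschitz. Label sets are finite.

Let $P$ give probabilities $p_i>0$ to points $x_1,\dots,x_N$, and let $g_i$ be independent standard Gaussians. Define
$$G_P=\sum_i\sqrt{p_i}\,g_i\,\phi(x_i),\qquad \Gamma_P=\mathbb E\|G_P\|_*^2 .$$
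For uniform $P$, this is $\Gamma_P=\frac1N\mathbb E\max_j g^\top K^jg$, a function of the kernel matrices alone.

We use three published results.

**Duality** (Kakade et al., 2012). A closed convex function is $1/K$-strongly convex with respect to a norm if and only if its conjugate is $K$-smooth with respect to the dual norm.

**Convex hull theorem** (Talagrand, 1987; 2014). There is a universal $L$ such that every bounded symmetric subset $W$ of a Euclidean space lies in the closed convex hull of vectors $\pm\psi_1,\pm\psi_2,\dots$ with
$$\|\psi_n\|_2\sqrt{\log(n+1)}\le L\,\mathbb E\sup_{w\in W}g\cdot w .$$

**Hypercontractivity** (Janson, 1997). A polynomial $Y$ of degree two in Gaussian variables satisfies $\|Y\|_{L_r}\le(r-1)\|Y\|_{L_2}$ for $r\ge2$.

## 3. Admissible Regularizers and Their Rates

For $1<D<\infty$, a convex function $R$ is *$D$-admissible* if
$$\frac1{2D}\|w\|^2\le R(w)\le\frac12\|w\|^2\quad\text{for all }w. \tag{1}$$
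Equivalently, $\frac12\|u\|_*^2\le R^*(u)\le\frac D2\|u\|_*^2$. We call $R$ *admissible* if this holds for some $D$. The upper bound in (1) prevents us from gaining speed merely by regularizing more.

Given $\lambda>0$, $\alpha\ge0$ and a distribution $Q$ of examples, the objective is
$$f(w)=\lambda R(w)+\alpha\|w\|+\mathbb E_Q\,\ell(w;x,y), \tag{2}$$
with minimum $f^*$. An algorithm accesses $Q$ through independent samples. Its *final error* is $\mathbb E f(\hat w)-f^*$, where $\hat w$ is computed from $T$ samples. Its *average error* is $\frac1T\sum_{t\le T}\mathbb Ef(w_t)-f^*$, where $w_t$ is computed from the first $t-1$ samples.

In UFO-MKL, $Q$ is uniform on a training set and $R=\frac12\|\cdot\|_{2,p}^2$, with dual exponent $q=2\log F$. This $R$ is $e$-admissible. The proof of Theorem 2 of Orabona & Jie (2011) bounds the average error by
$$\frac{e\log F\,(1+\log T)}{\lambda T}, \tag{3}$$
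uniformly in $\alpha$ and in the size of the training set. We study bounds with the same uniformity.

For the lower bounds, fix any $\lambda>0$, take $\alpha=0$, and use the binary hinge loss. Let $\mathrm{Err}_T$ and $\overline{\mathrm{Err}}_T$ be the minimax final and average errors over all $Q$ with input marginal $P$. The algorithm may be randomized, and it knows $P$, $R$, $T$ and the kernels. Define
$$C_P(R)=\min\Big\{\liminf_{T\to\infty}\lambda T\,\mathrm{Err}_T,\ \ \liminf_{T\to\infty}\frac{\lambda T}{\log T}\,\overline{\mathrm{Err}}_T\Big\}.$$
A lower bound on $C_P(R)$ therefore applies to both kinds of error.

## 4. Two Regularizers

Both constructions use regularized dual averaging (Xiao, 2010). Increasing weights remove the factor $\log T$ from the final error, as in Lacoste-Julien et al. (2012).

**Algorithm 1.** Weighted dual averaging.

1. **Input:** a convex function $\Psi$ and weights $a_t>0$. Put $A_t=\sum_{i\le t}a_i$, $\eta_t=a_t/A_t$ and $\theta_0=0$.
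2. **For** $t=1,\dots,T$:
   - Choose $w_t\in\arg\min_w\{A_t\Psi(w)-\theta_{t-1}\cdot w\}$.
   - Sample $(x_t,y_t)$, and let $-z_t$ be a subgradient of its loss at $w_t$.
   - Set $\theta_t=\theta_{t-1}+a_tz_t$.
3. **Output** $w_t$ with probability $a_t/A_T$.

With unit weights and the regularizer of Orabona and Jie, the iterates are those of UFO-MKL, up to a shift by one in the factor multiplying the regularizer. The following standard inequality holds for arbitrary vectors $z_t$.

**Lemma 1.** *Let $B_t=\Psi^*(\theta_t/A_t)-\Psi^*(\theta_{t-1}/A_t)-\eta_tz_t\cdot w_t$. For every $w$,*
$$\sum_ta_t\big[\Psi(w_t)-\Psi(w)-z_t\cdot(w_t-w)\big]\le\sum_tA_tB_t .$$

*Proof.* Put $M_t=A_t\Psi^*(\theta_t/A_t)$ and $M_0=0$. By the choice of $w_t$,
$$M_t=A_tB_t+a_tz_t\cdot w_t+\theta_{t-1}\cdot w_t-A_t\Psi(w_t)\le A_tB_t+a_t\big(z_t\cdot w_t-\Psi(w_t)\big)+M_{t-1}.$$
Sum over $t$ and use $M_T\ge\theta_T\cdot w-A_T\Psi(w)$. □

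### 4.1. A regularizer for arbitrary kernels

We build the conjugate first. Since $\frac12\|u\|_*^2=\sup_{\tau>0}(\tau\|u\|_*-\tau^2/2)$, we can smooth each term by a log-sum-exp at its own temperature. We then take a soft maximum over $\tau$. A small offset makes the curvature added by this last step negligible.

Set $\beta=\log(2F)$, $\rho=\beta^{2/3}$, $\kappa=2(\beta+\rho)$ and $r=\lceil\beta^{1/3}\rceil+3$. Define
$$\Lambda(u)=\log\Big(\frac1F\sum_j\cosh\|u^j\|_2\Big),\qquad h_\tau(u)=\frac{\tau^2}{\kappa}\Big(\Lambda\Big(\frac{\kappa u}\tau\Big)-\rho\Big),$$
$$S(u)=\Big(\sum_{\tau\in\{2^{k/r}:\,k\in\mathbb Z\}}\max\{h_\tau(u),0\}^r\Big)^{1/r},\qquad \Phi_0=\frac{S}{1-r^{-2}} .$$

**Lemma 2.** *The function $\Phi_0$ is convex, $\Phi_0(0)=0$, and $\Phi_0\ge\frac12\|\cdot\|_*^2$. It is $K_F$-smooth with respect to $\|\cdot\|_*$, where*
$$K_F=2\log F+O\big((\log F)^{2/3}\log\log F\big).$$

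*Proof.* Primes denote derivatives along a direction $z$ with $\|z\|_*\le1$. The function $\Lambda$ is convex, being a log-sum-exp of convex functions. It satisfies
$$\Lambda(0)=0,\qquad \|u\|_*-\beta\le\Lambda(u)\le\|u\|_*,\qquad|\Lambda'|\le1 .$$
As in Pinelis (1994), the inequality $\sinh x\le x\cosh x$ for $x\ge0$ gives $(\cosh\|u^j\|_2)''\le\cosh\|u^j\|_2$. Hence $\Lambda''\le1$, and
$$\tau\|u\|_*-\frac{\tau^2}2\le h_\tau(u)\le\tau\|u\|_*-\frac{\rho\tau^2}\kappa,\qquad|h_\tau'|\le\tau,\qquad h_\tau''\le\kappa. \tag{4}$$

By (4), only scales $\tau<\kappa\|u\|_*/\rho$ contribute to $S$, and summing a geometric series gives $S(u)\le2\kappa\|u\|_*^2/\rho$. So $S$ is finite and convex, and it is differentiable at $0$ with value and gradient zero.

Let $u\ne0$. Some grid point has $\tau/\|u\|_*\in[1-1/r,1]$. By (4), $S(u)\ge\frac12(1-r^{-2})\|u\|_*^2$, which is the required lower bound.

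Near $u$, the series and its first two derivatives converge uniformly. With sums over the scales for which $h_\tau>0$,
$$S''\le\sum_\tau\Big(\frac{h_\tau}S\Big)^{r-1}h_\tau''+(r-1)\sum_\tau\Big(\frac{h_\tau}S\Big)^{r-2}\frac{(h_\tau')^2}S .$$
If $h_\tau>0$, convexity gives $\Lambda(2\kappa u/\tau)\ge2\Lambda(\kappa u/\tau)>2\rho$. Since $\tau/2$ is on the grid, $S\ge h_{\tau/2}\ge\rho\tau^2/(4\kappa)$. Using also $h_\tau\le S$, we obtain
$$S''\le\kappa\Big(1+\frac{4r}\rho\Big)\sum_\tau\Big(\frac{h_\tau}S\Big)^{r-2}.$$

We split the last sum. For $\tau\le\|u\|_*/8$ we have $h_\tau/S\le4\tau/\|u\|_*\le1/2$, so these terms total at most $2^{2-r}/(1-2^{-1/2})\le14\cdot2^{-r}$. There are at most $n=1+r\log_2(8\kappa/\rho)$ other terms. By Hölder's inequality they total at most $n^{2/r}$. We may therefore take
$$K_F=\frac{\kappa\,(1+4r/\rho)\,(n^{2/r}+14\cdot2^{-r})}{1-r^{-2}}=2\beta\Big(1+O\Big(\frac{\log\beta}{\beta^{1/3}}\Big)\Big).\qquad\square$$

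Our first regularizer is
$$R_D(w)=\frac1{2D}\|w\|^2+\Big(1-\frac1D\Big)\Phi_0^*(w). \tag{5}$$

**Theorem 1.** *For every $D>1$, the regularizer $R_D$ is $D$-admissible. Put $C=\frac D{D-1}\cdot\frac{K_F}2$, and run Algorithm 1 with $\Psi=\lambda R_D+\alpha\|\cdot\|$. For every loss as in Section 2 and all $Q,\lambda,\alpha,T$:*

1. *With $a_t=1$, the average error is at most $C(1+\log T)/(\lambda T)$.*
2. *With $a_t=t$, the final error is at most $4C/(\lambda(T+1))$.*
3. *We have $w_t^j=0$ whenever $\|\theta_{t-1}^j\|_2\le\alpha A_t$.*

*Proof.* Lemma 2 gives $0\le\Phi_0^*\le\frac12\|\cdot\|^2$, which proves (1). By duality, $\Psi$ is $\lambda/(2C)$-strongly convex, and so $B_t\le C\eta_t^2/\lambda$. Take expectations in Lemma 1, with $w$ the minimizer of $f$. Convexity of the loss gives
$$\sum_ta_t\big(\mathbb Ef(w_t)-f^*\big)\le\frac C\lambda\sum_t\frac{a_t^2}{A_t},$$
and the first two claims follow.

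The function $R_D$ is convex and invariant under a change of sign of any block. Setting a block to zero therefore cannot increase it. If $\|\theta^j_{t-1}\|_2\le\alpha A_t$, setting block $j$ to zero cannot increase the function minimized by $w_t$ either. That minimizer is unique, so $w_t^j=0$. □

### 4.2. A regularizer fitted to the kernel matrices

Applying Lemma 2 to the independent terms of $G_P$, one at a time, shows that $\Gamma_P\le K_F$. We now replace $K_F$ by a constant multiple of $\Gamma_P$.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. For every set of kernels and every finitely supported $P$, there is a 2-admissible regularizer $R_P$ that depends only on the kernels and on $P$. For every scalar loss and all $\lambda,\alpha,T$, an algorithm that knows $P$ has final error at most*
$$\frac{C_0\,\Gamma_P}{\lambda T}$$
*for every $Q$ with input marginal $P$. Average error $C_0\Gamma_P(1+\log T)/(\lambda T)$ is also attainable.*

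The construction re-expresses the predictors in the features supplied by the convex hull theorem, and gives each feature its own exponent. This resembles the separate learning rates of Bubeck et al. (2017). The new features are controlled only in $L_2(P)$, so we truncate the updates. Robust estimates were combined with chaining, for uniform mean estimation, by Bartl & Mendelson (2025).

Assume $\Gamma_P>0$, since otherwise $w=0$ is optimal. Let $W\subset L_2(P)$ consist of the functions $x\mapsto w\cdot\phi(x)$ with $\|w\|\le1$. Its Gaussian width is $\mathbb E\|G_P\|_*\le\sqrt{\Gamma_P}$. Apply the convex hull theorem in the span of $W$. All but finitely many $\psi_n$ lie in $W/2$, and a comparison of support functions shows that these can be discarded. We obtain finitely many functions in the span of $W$ such that
$$W\subset\mathrm{conv}\{\pm\psi_n\},\qquad q_n\,\mathbb E_P\psi_n^2\le V,\qquad q_n=4+2\log n, \tag{6}$$
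where $V=6L^2\Gamma_P$.

For $s>0$ and $\delta\ge0$, define
$$H(v,s)=s^2\Big(\frac14+\sum_n\frac1{q_n}\Big|\frac{v_n}s\Big|^{q_n}\Big),\qquad J_\delta(v)=\inf_{s>0,\ s\ge\delta}H(v,s).$$

**Lemma 3.** *Each $J_\delta$ is convex. Moreover, $0\le J_0^*\le\|\cdot\|_1^2$ and $J_0^*-\delta^2/4\le J_\delta^*\le J_0^*$.*

*Let $\delta>0$, and let $s$ attain $J_\delta(v)$. Then $J_\delta$ is differentiable at $v$, with $\|\nabla J_\delta(v)\|_1\le8s$. There are $\omega_n\ge0$, depending on $v$, such that $\sum_n\omega_n\le64$ and*
$$J_\delta(v+d)-J_\delta(v)-\nabla J_\delta(v)\cdot d\le\sum_n\omega_nq_nd_n^2\quad\text{whenever all }|d_n|\le s/q_n .$$

*Proof.* The function $|v|^qs^{2-q}$ is the square of the perspective of $|v|^{q/2}$. So $H$ is jointly convex, and $J_\delta$ is convex. Replacing $s$ by $\max\{s,\delta\}$ shows that $J_0\le J_\delta\le J_0+\delta^2/4$.

At a minimizing $s$ we have $\partial_sH\ge0$. With $\zeta_n=|v_n|/s$, this reads $\sum_n(1-2/q_n)\zeta_n^{q_n}\le1/2$. Since $q_n\ge4$, we get $\sum_n\zeta_n^{q_n}\le1$. In particular $s\ge\|v\|_\infty$, so $J_0\ge\frac14\|\cdot\|_\infty^2$. Together with $J_0(0)=0$, these facts give the bounds on the conjugates.

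Let $\bar\zeta_n=\max\{\zeta_n,1/e\}$. Then
$$\sum_n\bar\zeta_n^{\,q_n-2}\le e^2\sum_n\zeta_n^{q_n}+\sum_ne^{2-q_n}\le8 .$$
The convex function $J_\delta$ lies below $H(\cdot,s)$ and touches it at $v$, so the two have the same gradient there. Its $\ell_1$ norm is $s\sum_n\zeta_n^{q_n-1}\le8s$.

Between $v$ and $v+d$, the second derivative of $H(\cdot,s)$ in coordinate $n$ is at most
$$q_n(\bar\zeta_n+1/q_n)^{q_n-2}\le e^e\,q_n\bar\zeta_n^{\,q_n-2}.$$
Since $e^e<16$, Taylor's formula gives the claim with $\omega_n=8\bar\zeta_n^{\,q_n-2}$. □

Write $c\sim w$ if $\sum_nc_n\psi_n(x)=w\cdot\phi(x)$ on the support of $P$. The regularizer is
$$R_P(w)=\frac14\|w\|^2+\frac18\min_{c\sim w}\big(\|c\|_1^2+J_0^*(c)\big). \tag{7}$$

*Proof of Theorem 2.* The function $R_P$ is convex. By (6), some $c\sim w$ has $\|c\|_1\le\|w\|$, so Lemma 3 shows that $R_P$ is 2-admissible.

*The problem in the new features.* Put $\nu=\lambda/8$ and $\delta^2=V/(\nu^2T)$. Define
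$$h(c)=\nu\|c\|_1^2+\min_{w:\,c\sim w}\Big(\frac\lambda4\|w\|^2+\alpha\|w\|\Big),\qquad\Psi=\nu J_\delta^*+h,$$
$$\mathcal F(c)=\Psi(c)+\mathbb E_Q\,\ell\Big(\sum_nc_n\psi_n(x),y\Big).$$
These are finite convex functions. Let $c^*$ minimize $\mathcal F$, and let $w(c)$ attain the minimum in $h(c)$. Lemma 3 gives
$$\mathcal F(c^*)\le f^*,\qquad f(w(c))\le\mathcal F(c)+\frac V{4\nu T}. \tag{8}$$

Since $\mathcal F-\nu\|\cdot\|_1^2$ is convex, for $0<\epsilon<1$ we have
$$\mathcal F(c^*)\le\mathcal F\big(\epsilon c+(1-\epsilon)c^*\big)\le\epsilon\mathcal F(c)+(1-\epsilon)\mathcal F(c^*)-\nu\epsilon(1-\epsilon)\big(\|c\|_1-\|c^*\|_1\big)^2 .$$
Letting $\epsilon\to0$ yields
$$\mathcal F(c)-\mathcal F(c^*)\ge\nu\big(\|c\|_1-\|c^*\|_1\big)^2. \tag{9}$$

*The algorithm.* Run Algorithm 1 on $\mathcal F$, with iterates $c_t$ and weights $a_t=t(t+1)$. Thus $\eta_t=3/(t+2)$. Optimality of $c_t$ gives
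$$\theta_{t-1}/A_t=\nu v_t+\xi_t,\qquad c_t=\nabla J_\delta(v_t),\qquad\xi_t\in\partial h(c_t).$$
Let $s_t\ge\delta$ attain $J_\delta(v_t)$. Let $\ell_t'\in[-1,1]$ be a subgradient of the sampled scalar loss at the current prediction. In place of the usual update, use
$$z_{t,n}=-\ell_t'\,\psi_n(x_t)\,\mathbf 1\Big\{|\psi_n(x_t)|\le\frac{\nu s_t}{\eta_tq_n}\Big\}.$$

*The remainder.* Write $\mathbb E_t$ for expectation given the past. We have
$$\Psi^*(\theta_t/A_t)\le\nu J_\delta(v_t+\eta_tz_t/\nu)+h^*(\xi_t),\qquad\Psi^*(\theta_{t-1}/A_t)=\nu J_\delta(v_t)+h^*(\xi_t).$$
The truncation allows us to apply Lemma 3 with $d=\eta_tz_t/\nu$. By (6),
$$\mathbb E_tB_t\le64\eta_t^2V/\nu .$$

*The bias.* For any $k>0$, we have $\mathbb E|\psi|\mathbf 1\{|\psi|>k\}\le\mathbb E\psi^2/k$. So truncation changes each coordinate of $\mathbb E_tz_t$ by at most $b_t=\eta_tV/(\nu s_t)$. With $\Delta_t=\mathcal F(c_t)-\mathcal F(c^*)$, convexity of the loss gives
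$$\Delta_t\le\Psi(c_t)-\Psi(c^*)-\mathbb E_tz_t\cdot(c_t-c^*)+b_t\big(\|c_t\|_1+\|c^*\|_1\big).$$
Now use (9), together with $\|c_t\|_1\le8s_t$ and $b_t^2\le\eta_t^2VT$. The last term above is at most
$$2b_t\|c_t\|_1+b_t\sqrt{\Delta_t/\nu}\le\frac{16\eta_tV}\nu+\frac{\Delta_t}2+\frac{\eta_t^2VT}{2\nu}.$$

*Summation.* Lemma 1 and the identity $A_t\eta_t^2=a_t\eta_t$ give
$$\sum_ta_t\,\mathbb E\Delta_t\le\frac V\nu\sum_ta_t\big(160\eta_t+T\eta_t^2\big).$$
Here $a_t\eta_t\le3t$, $a_t\eta_t^2\le9$ and $A_T=T(T+1)(T+2)/3$. The random output $\hat c$ therefore satisfies $\mathbb E\mathcal F(\hat c)-\mathcal F(c^*)\le747V/(\nu T)$. By (8), the final error of $w(\hat c)$ is at most $6000V/(\lambda T)$.

The output for horizon $t$ uses only $t-1$ samples. Taking it as the $t$-th iterate, for each $t$, gives the bound on the average error. □

## 5. Lower Bounds

Fix a finite input set $X$ and a $D$-admissible $R$. On the span of $\phi(X)$, the convex functions $\sigma^{-2}R^*(\sigma u)$ are locally uniformly bounded. Along some sequence $\sigma\to0$, they therefore converge locally uniformly to a convex function $\Phi$ with
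$$\tfrac12\|u\|_*^2\le\Phi(u)\le\tfrac D2\|u\|_*^2. \tag{10}$$
We fix one such $\Phi$. It does not depend on $P$, and it equals $R^*$ when $R$ is homogeneous of degree two.

The next lemma writes a Bayes error as a gap in Jensen's inequality, a viewpoint developed for regret by Abernethy et al. (2009). We handle nonsmooth conjugates by adding noise to the labels.

**Lemma 4.** *Let $P$ have support $\{x_1,\dots,x_N\}\subset X$. For all $v$ in the span of the $\phi(x_i)$ and all $s>0$,*
$$\mathbb E\,\Phi(v+\sqrt s\,G_P)\le\Phi(v)+s\,C_P(R). \tag{11}$$

*Proof.* Assume that $C=C_P(R)$ is finite. Describe $Q$ by the label means $\mu_i=\mathbb E[y\mid x_i]$. Put
$$u(\mu)=\sum_ip_i\mu_i\phi(x_i),\qquad U(\mu)=\lambda R^*(u(\mu)/\lambda).$$

*Reduction to a linear loss.* The objective satisfies
$$f_\mu(w)\ge1+\lambda R(w)-u(\mu)\cdot w, \tag{12}$$
with equality when $\|w\|\le1$. By (1), a minimizer of the right-hand side has $\|w\|\le2D\|\mu\|_\infty/\lambda$. Fix $0<b\le\min\{1/2,\lambda/(2D)\}$. Then $f_\mu^*=1-U(\mu)$ for all $\mu\in[-b,b]^N$.

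*Smoothing.* Draw $\mu$ uniformly from a box $\mathcal B\subset(-b,b)^N$, and draw samples with these label means. Let $\hat\mu_t$ be the posterior mean after $t$ samples.

Independently, draw $\xi$ from a smooth density supported in $[-b,b]^N$. Before passing a sample at $x_i$ to the algorithm, replace its label, with probability $\epsilon$, by a fresh label of mean $\xi_i$. Given $\mu$ and $\xi$, the algorithm sees independent samples with label means
$$\mu'=(1-\epsilon)\mu+\epsilon\xi\in[-b,b]^N .$$

Let $w$ be computed from the first $t$ modified samples. Given $\xi$ and the first $t$ original samples, $w$ is independent of $\mu$. Taking conditional expectations in (12) gives
$$\mathbb E\big[f_{\mu'}(w)-f_{\mu'}^*\big]\ge e_t:=\mathbb E\big[U_\epsilon(\mu)-U_\epsilon(\hat\mu_t)\big],$$
where $U_\epsilon(\mu)=\mathbb E_\xi U((1-\epsilon)\mu+\epsilon\xi)$ is smooth and convex. Consequently,
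$$\mathrm{Err}_T\ge e_T,\qquad\overline{\mathrm{Err}}_T\ge\frac1T\sum_{t<T}e_t,\qquad\text{and so}\qquad\liminf_t\,te_t\le C/\lambda .$$

*The Bayes error.* Under the posterior, each $(1+\mu_i)/2$ has a Beta law restricted to an interval. When the true $\mu$ is interior to $\mathcal B$, the restriction removes exponentially small mass, with probability tending to one. Thus $\hat\mu_{t,i}$ differs from the average label at $x_i$ by $O(1/t)$ in probability. Given $\mu$, the central limit theorem yields
$$\sqrt t\,(\hat\mu_t-\mu)\Rightarrow\mathcal N\big(0,\mathrm{diag}((1-\mu_i^2)/p_i)\big).$$
Because $\hat\mu_t$ is the posterior mean, $e_t$ is the expectation of the nonnegative quantity
$$U_\epsilon(\mu)-U_\epsilon(\hat\mu_t)-\nabla U_\epsilon(\hat\mu_t)\cdot(\mu-\hat\mu_t).$$
Let $\mathcal L=\sum_ip_i^{-1}\partial_i^2$. Taylor's formula and Fatou's lemma give
$$\frac C\lambda\ge\liminf_t\,te_t\ge\frac{1-b^2}2\,\mathbb E_{\mu\in\mathcal B}\,\mathcal LU_\epsilon(\mu).$$
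Shrink $\mathcal B$ to an arbitrary point, and then let $\epsilon\to0$. We obtain, in the sense of distributions,
$$\lambda\mathcal LU\le\frac{2C}{1-b^2}\quad\text{on }(-b,b)^N .$$

*Rescaling.* Let $Aa=\sum_i\sqrt{p_i}\,a_i\phi(x_i)$, and substitute $\mu_i=\lambda\sigma a_i/\sqrt{p_i}$. The Laplacian in $a$ of $\sigma^{-2}R^*(\sigma Aa)$ equals $\lambda\mathcal LU$. As $\sigma\to0$, the region where our bound holds exhausts $\mathbb R^N$. Pass to the limit along the chosen sequence, and then let $b\to0$. This shows that the distributional Laplacian of $\Phi\circ A$ is at most $2C$ on $\mathbb R^N$.

Since $\Phi$ has quadratic growth, convolution with the Gaussian density gives $\frac d{ds}\mathbb E\,\Phi(A(a+\sqrt sg))\le C$. Integrating in $s$ proves (11). □

### 5.1. Optimality of the two regularizers

**Theorem 3.** *In the setting of Section 3 (hinge loss, $\alpha=0$, any fixed $\lambda>0$), the following hold.*

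1. *For every set of kernels, every finitely supported $P$ and every admissible $R$, we have $C_P(R)\ge\Gamma_P/2$.*
2. *Let $P$ be uniform on $\{-1,1\}^F$, let $\phi^j(x)=x_j$, and put $m_F=\mathbb E\max_{j\le F}g_j$. Every $D$-admissible $R$ satisfies*
$$C_P(R)\ge\frac D{D-1}\cdot\frac{m_F^2}2=(1-o(1))\frac D{D-1}\log F .$$
3. *On the same instance, $R=\frac12\|\cdot\|_{2,p}^2$ with dual exponent $2\le q<\infty$ satisfies*
$$C_P(R)\ge\frac{F^{2/q}}2\Big(q-1-\frac{q-2}F\Big).$$

*Proof.* For the first claim, take $v=0$ and $s=1$ in (11), and use (10).

On the second instance, $G_P$ is a standard Gaussian vector in $\mathbb R^F$. Take $s=1$ and $v=k\mathbf 1$, with $k\ge0$. By (10), (11) and Jensen's inequality,
$$C_P(R)\ge\tfrac12(k+m_F)^2-\tfrac D2k^2 .$$
Choose $k=m_F/(D-1)$, and recall that $m_F^2\sim2\log F$.

For the third claim, $\Phi=\frac12\|\cdot\|_q^2$. Take $v=\mathbf 1$ and let $s\to0$ in (11). Then $C_P(R)$ is at least half the Laplacian of $\Phi$ at $\mathbf 1$. This Laplacian equals $(q-1)F^{2/q}-(q-2)F^{2/q-1}$. □

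The first claim matches Theorem 2 up to a universal factor. The second matches the average error in Theorem 1, including the leading constant.

For $q=2\log F$, the third claim gives $(e-o(1))\log F$. So the bound (3) is asymptotically exact for the UFO-MKL regularizer, whatever algorithm is used. Changing the regularizer gains a factor $e-1$ at the same $D=e$, and a factor approaching $e$ for large $D$.

More generally, fix $D>1$. The $p$-norm with $F^{2/q}=D$ has constant at least $(1-o(1))\frac D{\log D}\log F$, which is strictly larger than the optimum.

### 5.2. Scalability with the number of bandwidths

The largest experiment of Orabona & Jie (2011) generates its kernels from a few distances and many bandwidths. For such families, it can matter whether the regularizer depends on the inputs. The first part below is a version of the chaining bound of Ying & Campbell (2010). The second uses the binary search that makes thresholds hard to learn online (Littlestone, 1988), which Lemma 4 transfers to independent samples.

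**Theorem 4.**

1. *Suppose that every kernel has the form $\exp(-d(x,x')/\gamma)$, where $\gamma>0$ and $d$ is one of $m$ nonnegative functions vanishing on the diagonal. Then $\Gamma_P\le100+33\log m$ for every finitely supported $P$.*
2. *Let $K^j(x,x')=\exp(-(x-x')^2/4^j)$ on $\mathbb R$, for $j=1,\dots,F$. For every admissible $R$, some finitely supported $P$ has $C_P(R)\ge\lfloor\log_2F\rfloor/60$.*

*Proof.* For the first part, let $Y_j=\|G_P^j\|_2^2-1$ and $\tau_j=\sum_{i,k}p_ip_kK^j(x_i,x_k)\in(0,1]$. Each $Y_j$ is a centered Gaussian quadratic form with variance at most $2$. Two kernels with the same $d$ are ordered pointwise, so
$$\mathbb E(Y_j-Y_{j'})^2=2\sum_{i,k}p_ip_k\big(K^j(x_i,x_k)-K^{j'}(x_i,x_k)\big)^2\le2|\tau_j-\tau_{j'}| .$$

For each $d$ and each level $l\ge0$, choose a representative among the $\tau_j$ in every occupied dyadic interval of length $2^{-l}$. Link it to the representative of its parent interval. Level $l\ge1$ has at most $m2^l$ links, each of length at most $2^{1-l}$. For $r\ge4$, hypercontractivity gives
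$$\mathbb E\max_jY_j\le\sqrt2\,(r-1)\,m^{1/r}\Big(1+\sum_{l\ge1}2^{l/r+(1-l)/2}\Big)\le12(r-1)m^{1/r}.$$
Take $r=4+\log m$.

For the second part, let $X=\{x_1,\dots,x_F\}$ with $x_i=\sqrt2\cdot2^i$. Let $C$ be the supremum of $C_P(R)$ over distributions on $X$, and assume that it is finite. Apply (11) to distributions of full support that converge to a point mass. For every $x\in X$ and every $v$ in the span of $\phi(X)$, we obtain
$$\mathbb E\,\Phi(v+g\,\phi(x))\le\Phi(v)+C, \tag{13}$$
where $g$ is a standard Gaussian scalar.

Put $n=\lfloor\log_2F\rfloor$. Start with $v_0=0$ and the index interval $\{1,\dots,2^n\}$. At step $t$, let $i_t$ be the largest index in the lower half of the current interval. Draw a fresh $g_t$ and set $v_t=v_{t-1}+g_t\phi(x_{i_t})$. Keep the upper half if $g_t>0$, and the lower half otherwise. By (13), $\mathbb E\Phi(v_n)\le Cn$.

Let $j$ be the index that remains. The value $K^j(0,x_{i_t})=\exp(-2\cdot4^{i_t-j})$ is at least $e^{-1/2}$ when $g_t>0$, and at most $e^{-2}$ otherwise. Since $\phi^j(0)$ is a unit vector,
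$$\mathbb E\|v_n\|_*\ge\mathbb E\sum_tg_tK^j(0,x_{i_t})\ge\frac{e^{-1/2}-e^{-2}}{\sqrt{2\pi}}\,n>0.187\,n .$$
By (10), $Cn\ge\frac12(0.187n)^2$. Hence $C>n/60$. □

For the kernels in the second part, Theorem 2 gives final error $O(1/(\lambda T))$ on every finitely supported input distribution, with no dependence on $F$. No single admissible regularizer achieves this on all of them, even if the algorithm knows $P$.

## 6. Conclusions and Discussion

For the average error with sampled data, the factor $e\log F$ in the UFO-MKL bound is exact to leading order for its regularizer. Among all $D$-admissible regularizers, the optimum is $(1+o(1))\frac D{D-1}\log F$. For scalar losses, a regularizer fitted to a finitely supported input distribution replaces $\log F$ by $\Gamma_P$, and this is optimal up to a universal factor on every instance.

These results identify the limits of the design principle, and we do not claim a practical speed-up. The lower-order term in $K_F$ decays slowly, and (7) may involve a very large number of auxiliary features. The lower bounds do not constrain methods that exploit a fixed finite training set by reading all of it.

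Two questions remain open. For the final error, Theorems 1 and 3 differ by a factor of four. It is also unclear whether the rate of Theorem 2 can be attained in time polynomial in the size of the kernel matrices.
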